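# Polynomial Optimality of Limiting Kernels in Encoder–Decoder Operator Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resolution-independent guarantees for trained encoder–decoder networks rest on a source condition relative to a limiting neural tangent kernel (NTK). We show that this condition is also necessary for efficient learning. The inputs are Gaussian random fields with algebraically decaying covariance spectrum, and the target class is any bounded class of operators closed under composition with affine contractions. Suppose that some correlational query algorithm, such as finite-precision gradient descent on an arbitrary architecture, competes with the class to accuracy $\epsilon$ at cost $N$. We prove that stochastic gradient descent on a two-layer network then does so to accuracy $O(\epsilon)$, with resolution, width and sample size polynomial in $N/\epsilon$. This holds at every accuracy, without smoothness or convexity assumptions, and an explicit Hermite quantity determines the optimal cost up to polynomial factors. For convex classes in the well-specified regression model, we prove that general statistical query algorithms attain polynomial cost if and only if the source condition holds with some positive exponent. As applications, the lognormal Darcy operator is learned in polynomial time, whereas variation spaces with nonsmooth activations cannot be learned at polynomial query cost.

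## 1 Introduction

Operator learning seeks to recover a map between function spaces from input–output pairs. In an encoder–decoder architecture [7], the input is reduced to $d_1$ coefficients, a finite-dimensional model predicts $d_2$ output coefficients, and a decoder turns them into a function. Since $d_1$ must grow as the target accuracy $\epsilon$ decreases, a useful theory has to control the total cost uniformly in the resolution.

The statistical complexity of this problem is understood for several prescribed classes. Lipschitz and finitely differentiable operators do not admit algebraic rates [3, 4, 16]. Holomorphic operators do [2, 13, 18], and so do operators in variation spaces [20]. Analytic operators with finitely many parameters can be learned with suitably designed kernels [5]. These results treat one class at a time, and the network guarantees among them concern minimizers of a training objective rather than the output of gradient descent. They do not say which classes can be learned efficiently.

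Shi, Yang and Zhou [19] start from the algorithm. They show that the NTK [14] of an encoder–decoder network converges, as the resolution increases, to a limiting kernel on the function space. They then prove polynomial complexity bounds for stochastic gradient descent (SGD) when the target lies in the range of a positive power of the limiting integral operator. A related source condition is used in [17]. This leaves open how much is lost by working with one fixed kernel. Another kernel, a deeper architecture or feature learning might handle much larger classes at polynomial cost.

Finite-dimensional results point in both directions. Random features need superpolynomial resources for a single neuron that gradient methods learn easily [21]. In contrast, polynomial regression is essentially optimal among statistical query algorithms for agnostic learning on the cube [8] and under isotropic Gaussian inputs [11]. The latter work is the closest precedent for ours. Its lower bounds hide a function of few variables in a much larger space of identically distributed coordinates. A random field has no such spare coordinates, because its variances are summable. Moreover, an operator may depend on all coordinates at once, and total polynomial degree no longer measures cost.

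This paper makes three contributions.

First, we prove that the limiting kernel is optimal up to a polynomial, at every accuracy and for every bounded class closed under affine contractions of the input. The optimal cost of agnostic learning with correlational queries, the required norm in the limiting reproducing kernel Hilbert space (RKHS), and the exponential of an explicit Hermite index are polynomially equivalent (Theorem 3.1).

Second, we characterize the source condition. For a convex class of this kind, it holds if and only if some statistical query algorithm solves the ordinary noisy regression problem at polynomial cost (Theorem 3.2). The necessity statements extend to classes that are only invariant under rigid motions, provided they are also learnable under smaller covariances.

Third, we show that a finite network attains these bounds. It has one hidden layer shared by all outputs, both layers are trained, and its width is independent of the encoding dimensions (Theorem 4.1).

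The lower bounds use a standard principle: an algorithm cannot locate a function whose orbit under a symmetry group is nearly orthogonal [1, 11]. Cancelling low-degree components by signed averages over an orbit is an idea from [10, 12]. The main new step concerns functions of the norms of frequency blocks, which rotations cannot hide. We prove that a random translation converts Hermite degree into spherical harmonic degree, with constant probability and uniformly in the dimension (Lemma 6.3). We then show that the resulting Hermite index also controls the RKHS norm.

Section 2 fixes the setting, and Section 3 states the main theorems. Section 4 treats finite networks, and Section 5 gives examples. The main proofs are in Section 6 and the remaining ones in the appendices.

## 2 Mathematical Preliminaries

Let $\mathcal U$ and $\mathcal V$ be real separable Hilbert spaces, and let $\{e_j\}_{j\ge1}$ be an orthonormal basis of $\mathcal U$. The data are pairs $(u,v)$, and the target is $\mathcal G^\dagger(u)=\mathbb E[v\mid u]$. The input law $\rho$ is that of
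$$
u=\sum_{j\ge1}\sqrt{\mu_j}\,\xi_je_j,\qquad c_\mu j^{-\alpha}\le\mu_j\le C_\mu j^{-\alpha},\qquad\alpha>1,
$$
where the $\xi_j$ are independent standard Gaussians and $\{\mu_j\}$ is nonincreasing. A *subordinate prior* is a law of the same form with variances $0<s_j\le\mu_j$. We write $\|\cdot\|_\gamma$ for the norm of $L^2(\gamma;\mathcal V)$. Unless stated otherwise, constants $c,C$ depend only on $\alpha,c_\mu,C_\mu$ and the activation function.

**Hermite expansions.** Let $H_\nu(u)=\prod_jH_{\nu_j}(\xi_j)$ be the orthonormal Hermite basis, indexed by finitely supported $\nu$, and write $\mathcal G=\sum_\nu\mathcal G_\nu H_\nu$. For an integer $d\ge1$, set
$$
|\nu|_d:=\sum_{j\ge1}\nu_j\log\bigl(1+(j/d)^\alpha\bigr),\qquad
\Pi_d\mathcal G:=\sum_{|\nu|_d\le d}\mathcal G_\nu H_\nu .
$$
The index sets are finite and increase with $d$.

**The limiting kernel.** Let $\sigma$ be a Lipschitz, non-affine function that is piecewise polynomial with finitely many pieces. Examples are ReLU, the hard hyperbolic tangent and spline sigmoids. Let $b=(b_j)_{j\ge1}$ have independent standard Gaussian entries, put $\langle b,u\rangle=\sum_jb_j\langle u,e_j\rangle$, and let $c$ be an independent bias with density $\pi(c)=\frac12e^{-|c|}$. Define
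$$
k_\infty(u,u'):=\mathbb E\bigl[\sigma(\langle b,u\rangle+c)\,\sigma(\langle b,u'\rangle+c)\bigr].
$$
This is the limiting NTK when the output weights start at zero. Unlike [19], we initialize the biases randomly. The $\mathcal V$-valued RKHS $\mathcal H$ of $k_\infty I_{\mathcal V}$ consists of the maps
$$
F(u)=\mathbb E\bigl[a(b,c)\,\sigma(\langle b,u\rangle+c)\bigr],\qquad
\|F\|_{\mathcal H}^2=\min_a\mathbb E\|a\|_{\mathcal V}^2. \tag{2.1}
$$
The integral operator $L_\infty$ of $k_\infty$ on $L^2(\rho)$ has finite trace, and it acts coordinatewise on $\mathcal V$-valued maps. The *source condition* with exponent $r>0$ is
$$
\mathcal G=L_\infty^r\mathcal G^{\rm src},\qquad \mathcal G^{\rm src}\in L^2(\rho;\mathcal V). \tag{2.2}
$$

**Operator classes.** A *class* $\mathcal F$ is a nonempty set of Borel maps from $\mathcal U$ to the closed unit ball of $\mathcal V$. It is *encoder-closed* if
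$$
\mathcal G\in\mathcal F,\quad h\in\mathcal U,\quad A\in\mathcal L(\mathcal U),\ \|A\|\le1
\quad\Longrightarrow\quad\mathcal G(h+A\,\cdot)\in\mathcal F .
$$
Thus membership survives recentering, a change of orthonormal basis, and truncation or damping of coefficients. Lipschitz and $C^k$ balls are encoder-closed. So are bounded-output networks of any fixed depth with free biases and norm constraints on the weights.

A class is *rigid* if the implication holds for orthogonal $A$. It is *balanced* if $\theta\mathcal F\subset\mathcal F$ for $|\theta|\le1$.

**Query models.** We use the statistical query framework of Kearns [15]. The input law $\gamma$ is known to the algorithm. An algorithm of *cost* $N\ge1$ makes at most $N$ adaptive queries, each answered with error at most $1/N$, and returns some $\widehat{\mathcal G}\in L^2(\gamma;\mathcal V)$. It may use randomness and unlimited computation. It has *accuracy* $\epsilon$ for $\mathcal F$ if, for every admissible way of answering,
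$$
\|\widehat{\mathcal G}-\mathcal G^\dagger\|_\gamma\le\inf_{\mathcal G\in\mathcal F}\|\mathcal G-\mathcal G^\dagger\|_\gamma+\epsilon \tag{2.3}
$$
with probability at least $2/3$. The problem is *well-specified* if (2.3) is required only for $\mathcal G^\dagger\in\mathcal F$, and *agnostic* otherwise.

A *correlational query* asks for $\mathbb E\langle\Phi(u),v\rangle=\langle\Phi,\mathcal G^\dagger\rangle_\gamma$, where $\|\Phi\|_\gamma\le1$. Gradients of the population square loss depend on the data only through such quantities. This model therefore contains gradient descent on any architecture, provided its guarantee tolerates the stated errors.

A general *statistical query* asks for $\mathbb E\,\phi(u,v)$, where $|\phi|\le1$. In that model we take $\mathcal V=\mathbb R$ and allow every conditional law of $v$ on $[-1,1]$.

**Lemma 2.1.** *If $\mathcal F$ is encoder-closed, an algorithm for $\mathcal F$ under $\rho$ yields one of the same type, cost and accuracy under every subordinate prior $\gamma$.*

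*Proof.* The injective contraction $A=\operatorname{diag}(\sqrt{s_j/\mu_j})$ pushes $\rho$ to $\gamma$. The map $\mathcal G\mapsto\mathcal G\circ A$ is unitary from $L^2(\gamma;\mathcal V)$ onto $L^2(\rho;\mathcal V)$ and sends $\mathcal F$ into itself. Run the algorithm on $(A^{-1}u,v)$ and transform its output back. ∎

## 3 Optimality of the Limiting Kernel

### 3.1 Comparison at Every Accuracy

We associate three quantities with a class $\mathcal F$. Let $\mathsf N(\epsilon)$ be the least cost of a correlational algorithm under $\rho$ that has accuracy $\epsilon$ for all targets with $L^2$ norm at most $1/\epsilon$. The Hermite index and the kernel norm are
$$
\mathsf H(\epsilon):=\min\Bigl\{d:\sup_{\mathcal G\in\mathcal F}\|\mathcal G-\Pi_d\mathcal G\|_\rho\le\epsilon\Bigr\},\qquad
\mathsf W(\epsilon):=\sup_{\mathcal G\in\mathcal F}\min\bigl\{\|F\|_{\mathcal H}:\|\mathcal G-F\|_\rho\le\epsilon\bigr\}.
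$$
We also write $\mathsf N^*(\epsilon)$ for the supremum of the least cost over all subordinate priors. By Lemma 2.1, $\mathsf N^*=\mathsf N$ for encoder-closed classes.

**Theorem 3.1.** *There is a constant $C$, independent of $\mathcal F$ and $\mathcal V$, such that the following hold for every rigid class $\mathcal F$ and every $0<\epsilon\le1/2$.*

1. $\mathsf H(C\epsilon)\le C\log\bigl(\mathsf N^*(\epsilon)/\epsilon\bigr)$.
2. $\mathsf W(2\epsilon)\le\bigl(e^{\mathsf H(\epsilon)}/\epsilon\bigr)^C$.
3. *If $\dim\mathcal V=d_2<\infty$, then* $\mathsf N(2\epsilon)\le Cd_2\bigl(1+\mathsf W(\epsilon)\bigr)^2/\epsilon^2$.

*In particular, after enlarging $C$, every encoder-closed class satisfies*
$$
\mathsf W(C\epsilon)\le\bigl(\mathsf N(\epsilon)/\epsilon\bigr)^C. \tag{3.1}
$$

**Discussion of Theorem 3.1.**

*One kernel for all classes.* The algorithm that defines $\mathsf N(\epsilon)$ may be designed for $\mathcal F$, $\rho$ and $\epsilon$. The kernel depends on none of them. Nevertheless, (3.1) bounds its disadvantage by a fixed polynomial.

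*A formula for the cost.* For an encoder-closed class, the three inequalities form a cycle. Thus $\log\mathsf N$, $\log(1+\mathsf W)$ and $\mathsf H$ agree up to constant factors, a constant rescaling of $\epsilon$, and an additive term of order $\log(d_2/\epsilon)$. This covers polynomial and exponential costs alike.

*Normalization.* Allowing targets of norm $1/\epsilon$ makes the comparison of accuracies linear. For a balanced class, an algorithm with accuracy $\epsilon^2$ for targets of norm at most one also bounds $\mathsf N(\epsilon)$, by rescaling the target.

### 3.2 Necessity of the Source Condition

In the polynomial range we can admit general statistical queries, and for convex classes we can dispense with misspecification. We say that a problem has *polynomial cost* if, for some $p$, every accuracy $\epsilon\le1/2$ is attainable at cost at most $\epsilon^{-p}$.

**Theorem 3.2.** *Let $\mathcal V=\mathbb R$, and let $\mathcal F$ be balanced and encoder-closed. The following are equivalent.*

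- **(a)** *Well-specified learning of the convex hull of $\mathcal F$ with statistical queries has polynomial cost.*
- **(b)** *Agnostic learning of $\mathcal F$ with statistical queries has polynomial cost.*
- **(c)** *There is $C_1$ such that $\|\mathcal G-\Pi_d\mathcal G\|_\rho\le C_1e^{-d/C_1}$ for all $\mathcal G\in\mathcal F$ and $d\ge1$.*
- **(d)** *There is $r>0$ such that every $\mathcal G\in\mathcal F$ satisfies (2.2), with $\sup_{\mathcal G\in\mathcal F}\|\mathcal G^{\rm src}\|_\rho<\infty$.*

*If $\mathcal F$ is only balanced and rigid, and (a) or (b) holds under all subordinate priors with a common exponent $p$, then (c) and (d) hold.*

For a class of operators, the theorem applies to the set of output coordinates. Statement (d) then gives the source condition for the operator with $d_2$ encoded outputs, with source norm $O(\sqrt{d_2})$.

**Remark 1 (Scope).** The lower bounds are unconditional within the query models. They do not cover algorithms that exploit exact individual samples, and we treat general statistical queries only in the polynomial range. Superpolynomial gains remain possible for nonconvex well-specified problems, and for classes defined by spatial structure such as locality. We do not optimize the polynomial exponents.

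**Remark 2 (Other limiting kernels).** The proofs use only Proposition 6.5 and finiteness of the trace. Both properties persist when a positive definite kernel of finite trace is added, such as the derivative term of the NTK in [19]. They also hold for all Matérn kernels; see the end of Subsection 6.3.

## 4 Encoder–Decoder Neural Networks Trained by SGD

Let $x=(\langle u,e_j\rangle)_{j\le d_1}$ be the encoded input. We identify $\mathcal V$ with the encoded output space, so the output-encoding error is to be added separately, as in [19]. Consider
$$
\mathcal G_\Theta(u)=\frac1{\sqrt M}\sum_{i=1}^Ma_i\,\sigma(b_i^\top x+c_i),\qquad a_i\in\mathcal V .
$$
Initialize $a_i=0$, and draw $b_i\sim\mathcal N(0,I_{d_1})$ and $c_i\sim\pi$ independently. Given independent samples $(u_t,v_t)$, update all parameters by
$$
\Theta_{t+1}=\Theta_t-\frac\eta2\,\nabla_\Theta\|\mathcal G_\Theta(u_t)-v_t\|_{\mathcal V}^2\Big|_{\Theta=\Theta_t}.
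$$
In this section we assume in addition that $|\sigma|\le1$ and $|\sigma'|\le1$. At a kink, $\sigma'$ may be given any value in $[-1,1]$. Define
$$
\operatorname{Err}_n:=\Bigl(\frac1n\sum_{t=1}^n\mathbb E\|\mathcal G_{\Theta_t}-\mathcal G^\dagger\|_\rho^2\Bigr)^{1/2},
$$
the error of an iterate chosen uniformly at random.

**Theorem 4.1.** *Suppose that $\mathbb E\|v\|^2\le B^2$ with $B\ge1$. Let $n\ge4$, $\eta=n^{-1/2}$ and $M\ge n^2$. Then, for every $F\in\mathcal H$,*
$$
\operatorname{Err}_n\le
\underbrace{\|F-\mathcal G^\dagger\|_\rho}_{\text{approximation}}
+\underbrace{C\|F\|_{\mathcal H}\,d_1^{-(\alpha-1)/2}}_{\text{input encoding}}
+\underbrace{CB(1+\|F\|_{\mathcal H})\,n^{-1/4}}_{\text{optimization and width}} .
$$

The proof follows the online learning approach of Daniely [9]. Choosing $F$ by Theorem 3.1 gives the following consequence.

**Corollary 4.2.** *Let $\mathcal F$ be encoder-closed, let $0<\epsilon\le1/2$, and suppose that $\mathsf N(\epsilon)\le N$. If $n,d_1\ge(BN/\epsilon)^C$ and $M\ge n^2$, then*
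$$
\operatorname{Err}_n\le\inf_{\mathcal G\in\mathcal F}\|\mathcal G-\mathcal G^\dagger\|_\rho+C\epsilon .
$$

Similarly, under (2.2) a spectral truncation gives $F$ with error $\epsilon$ and norm polynomial in $1/\epsilon$. Hence this network learns every class satisfying the conditions of Theorem 3.2 in polynomial time.

## 5 Examples of Operator Classes

The proofs for this section are in Appendix B.

**Holomorphic operators.** The source condition holds for a standard PDE benchmark.

**Proposition 5.1.** *Suppose that $\mathcal G$ extends holomorphically to a strip $\{\|\operatorname{Im}u\|_{\mathcal U}<\varrho\}$ and satisfies $\|\mathcal G(u)\|\le Ae^{A\|u\|}$ there. Then (2.2) holds for some $r>0$.*

Let $D$ be a bounded Lipschitz domain, $\mathcal U=H^s(D)$ with $s>\dim D/2$, and $\mathcal V=H_0^1(D)$. Let $\mathcal G(u)$ solve $-\nabla\cdot(e^u\nabla w)=f$ for a fixed $f\in H^{-1}(D)$. If $\|\operatorname{Im}u\|_\infty\le\pi/4$, then $\operatorname{Re}e^u\ge e^{-\|u\|_\infty}/\sqrt2$. The Lax–Milgram theorem and holomorphy of operator inversion verify the hypothesis. Thus SGD learns the lognormal Darcy operator in polynomial time, up to the output-encoding error, for every $\alpha>1$.

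**Variation spaces.** Convex hulls of neurons are used in [20] to obtain algebraic sample complexity. Their query cost can be much larger.

**Corollary 5.2.** *Let $\varphi:\mathbb R\to[-1,1]$ be continuous but not $C^\infty$. Well-specified learning of the convex hull of $\{\pm\varphi(\langle w,\cdot\rangle+c):\|w\|_{\mathcal U}\le1,\ c\in\mathbb R\}$ with statistical queries does not have polynomial cost.*

**Radial kernels.** RKHS balls of radial kernels are rigid, and they may contain nonsmooth functions. Their source classes are all contained in source classes of the limiting NTK.

**Corollary 5.3.** *There is $r_0>0$ such that every continuous positive definite kernel $k(u,u')=\varphi(\|u-u'\|)$ on $\mathcal U$ satisfies $\operatorname{ran}L_k^{r}\subset\operatorname{ran}L_\infty^{r_0r}$ for all $0<r\le1/2$.*

**Lipschitz functionals.** Theorem 3.1 also determines costs outside the polynomial range.

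**Corollary 5.4.** *For the class of $1$-Lipschitz maps $\mathcal U\to[-1,1]$, both $\log\mathsf N(\epsilon)$ and $\log\mathsf W(\epsilon)$ are of exact order $\epsilon^{-2/(1+\alpha)}$ as $\epsilon\to0$.*

## 6 Proofs for Section 3

We compare $\rho$ with a subordinate prior that has a large symmetry group. Learnability under that prior forces every translate of a target to have low harmonic degree. We convert this information into Hermite approximation under $\rho$, and then into approximation in $\mathcal H$.

### 6.1 Harmonic Decomposition under a Block-Isotropic Prior

Fix $d\ge4$. Partition the indices into
$$
I_0=\{1,\dots,d\},\qquad I_\ell=\{2^{\ell-1}d+1,\dots,2^\ell d\}\quad(\ell\ge1).
$$
Put $D_\ell=|I_\ell|\ge d$, and let $\ell_j$ denote the block containing $j$. Let $\gamma$ be the subordinate prior with variance $\frac12\mu_{2^\ell d}$ on $I_\ell$. The compact group $\mathbb G=\prod_\ell SO(D_\ell)$ acts orthogonally on $\mathcal U$ and preserves $\gamma$. Write $U_Og=g\circ O^{-1}$.

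Expansion in spherical harmonics on each block gives
$$
L^2(\gamma;\mathcal V)=\bigoplus_{\mathbf m}E_{\mathbf m},
$$
where $\mathbf m=(m_\ell)$ runs over finitely supported sequences of harmonic degrees. Each $E_{\mathbf m}$ is a sum of copies of one absolutely irreducible representation $\pi_{\mathbf m}$. These representations are pairwise inequivalent, and
$$
\dim\pi_{\mathbf m}\ge\prod_\ell\binom{m_\ell+D_\ell-2}{m_\ell}.
$$
For any sequence indexed by blocks, set $|\mathbf m|=\sum_\ell(\ell+1)m_\ell$. Let $P^{\rm har}_{>T}$ be the projection onto the components with $|\mathbf m|>T$.

**Lemma 6.1.** *If $O$ has the Haar law on $\mathbb G$, then*
$$
\mathbb E\langle U_Og,\Phi\rangle_\gamma^2\le\sum_{\mathbf m}\frac{\|g_{\mathbf m}\|_\gamma^2\,\|\Phi_{\mathbf m}\|_\gamma^2}{\dim\pi_{\mathbf m}} .
$$

*Proof.* Identify $E_{\mathbf m}$ with the Hilbert–Schmidt maps from the multiplicity space to the space of $\pi_{\mathbf m}$. Then $\langle U_Og,\Phi\rangle=\sum_{\mathbf m}\operatorname{Tr}(\pi_{\mathbf m}(O)g_{\mathbf m}\Phi_{\mathbf m}^*)$. By Schur's orthogonality relations, its second moment is $\sum_{\mathbf m}\|g_{\mathbf m}\Phi_{\mathbf m}^*\|_{\rm HS}^2/\dim\pi_{\mathbf m}$. ∎

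**Lemma 6.2.** *For every $A\ge1$ there is $K(A)\ge1$, independent of $d$, such that $\dim\pi_{\mathbf m}\le e^{Ad}$ implies $|\mathbf m|\le K(A)d$.*

*Proof.* Put $D'_\ell=D_\ell-2\ge\max\{d/2,2^{\ell-2}d\}$. We use
$$
\binom{m+D'}{m}\ge\max\bigl\{(1+m/D')^{D'},\,(1+D'/m)^m\bigr\}.
$$
The first bound gives $(1+2m_\ell/d)^{d/2}\le e^{Ad}$, so $m_\ell\le e^{2A}d/2$ for all $\ell$. Consequently, when $m_\ell\ge1$,
$$
1+D_\ell'/m_\ell\ge2^{\ell-1}e^{-2A}\ge e^{(\ell+1)/2}\qquad\text{for }\ell\ge\ell_0(A).
$$
The second bound now gives $\sum_{\ell\ge\ell_0}(\ell+1)m_\ell\le2Ad$. The remaining blocks contribute at most $\ell_0^2e^{2A}d$. ∎

### 6.2 From Harmonic Degree to Hermite Degree

A radial function has harmonic degree zero, however large its Hermite degree. The next lemma shows that a random translation removes this degeneracy.

**Lemma 6.3.** *Let $h,y$ be independent standard Gaussian vectors in $\mathbb R^D$, $D\ge4$, and let $\iota f=f((h+y)/\sqrt2)$. Let $\mathsf m$ be the harmonic degree operator in the variable $y$. For every bounded function $\psi$, the operator $\iota^*\psi(\mathsf m)\iota$ preserves Hermite degree. On Hermite degree $k$,*
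$$
\|\iota^*e^{-\lambda\mathsf m}\iota\|\le\exp\bigl(-c_1\min\{1,\lambda\bar k\}\bigr),\qquad\bar k:=\min\{k,\sqrt{kD}\},
$$
*for all $\lambda\ge0$, where $c_1\in(0,1)$ is an absolute constant.*

*Proof.* Write $R^y_{ab}=y_a\partial_{y_b}-y_b\partial_{y_a}$, and likewise for other variables. Then
$$
\Omega:=\sum_{a<b}(R^y_{ab})^*R^y_{ab}=\mathsf m(\mathsf m+D-2).
$$
This operator commutes with total Hermite degree and with simultaneous rotations of $(h,y)$. Hence $\iota^*\psi(\mathsf m)\iota$ preserves both the Hermite degree and the harmonic degree of $f$. It suffices to bound the quadratic form at a unit vector $f$ of Hermite degree $k\ge1$ and fixed harmonic degree.

Introduce the independent standard Gaussians $x=(h+y)/\sqrt2$ and $z=(y-h)/\sqrt2$, and identify $\iota f$ with $f(x)$. With $\partial^*_{x_a}=x_a-\partial_{x_a}$, direct substitution gives
$$
R^y_{ab}=\tfrac12\bigl(R_{ab}+Y_{ab}-Y_{ba}\bigr),\qquad
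R_{ab}=R^x_{ab}+R^z_{ab},\qquad
Y_{ab}=\partial^*_{z_a}\partial_{x_b}+\partial^*_{x_a}\partial_{z_b}.
$$
The $R_{ab}$ generate the simultaneous rotations. The function $f$ is an eigenvector of $\sum_{a<b}R_{ab}^*R_{ab}$; call its eigenvalue $\kappa$. Since $2R^y_{ab}f=R^x_{ab}f+z_a\partial_bf-z_b\partial_af$ and $\|\nabla f\|^2=k$,
$$
\mathfrak m:=\langle f,\Omega f\rangle=\tfrac14\bigl(\kappa+(D-1)k\bigr). \tag{6.1}
$$

Let $G=\Omega f$. It has total Hermite degree $k$ and the same eigenvalue $\kappa$. Its degree in $z$ is at most two, because each $R^y_{ab}$ changes that degree by at most one. Let $N_x,N_z$ be the Hermite degree operators in $x$ and $z$. Then
$$
\sum_{a<b}\|(Y_{ab}-Y_{ba})G\|^2
\le4\bigl\langle G,[N_x(N_z+D)+N_z(N_x+D)]G\bigr\rangle
\le4(4+D)k\|G\|^2\le8Dk\|G\|^2 .
$$
It follows that
$$
\langle G,\Omega G\rangle\le(\kappa/2+4Dk)\|G\|^2\le22\,\mathfrak m\|G\|^2 .
$$
The Cauchy–Schwarz inequality for the form of $\Omega$ gives $\|G\|^2=\langle G,\Omega f\rangle\le\sqrt{22}\,\mathfrak m\|G\|$. Hence $\langle f,\Omega^2f\rangle\le22\,\mathfrak m^2$.

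By the Paley–Zygmund inequality, the spectral measure of $\Omega$ at $f$ gives mass at least $1/88$ to $[\mathfrak m/2,\infty)$. On this set, (6.1) gives $\mathsf m(\mathsf m+D-2)\ge(D-1)k/8$, and so $\mathsf m\ge\bar k/32$. Therefore
$$
\langle f,e^{-\lambda\mathsf m}f\rangle\le1-\tfrac1{88}\bigl(1-e^{-\lambda\bar k/32}\bigr),
$$
which proves the claim. ∎

**Proposition 6.4.** *There is a constant $C_0$, and for every $K\ge1$ there is an integer $K^*$, with the following property for all $d\ge4$. If $\mathcal G$ is bounded and Borel, and*
$$
\|P^{\rm har}_{>Kd}\,\mathcal G(h+\cdot)\|_\gamma\le\delta\qquad\text{for every }h\in\mathcal U,
$$
*then $\|\mathcal G-\Pi_{K^*d}\mathcal G\|_\rho\le C_0\delta$.*

*Proof. Step 1: doubling the covariance.* Let $\gamma_2$ be the law of $h+y$ for independent $h,y\sim\gamma$, and now write $\iota f=f(h+y)$. Decompose $L^2(\gamma_2;\mathcal V)$ according to the Hermite degrees $\mathbf k=(k_\ell)$ in the blocks. Let $P^{\rm her}_{>T}$ project onto $|\mathbf k|>T$.

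Set $\Lambda=2K/c_1$ and $\bar k_\ell=\min\{k_\ell,\sqrt{k_\ell D_\ell}\}$. If $|\mathbf k|>\Lambda^2d$, then $|\bar{\mathbf k}|\ge\Lambda d$. Indeed, either some $k_\ell\ge\Lambda^2D_\ell$, and then $\bar k_\ell\ge\Lambda d$, or $\bar k_\ell\ge k_\ell/\Lambda$ for all $\ell$.

Take $\lambda=1/(\Lambda d)$. The operator $\iota^*e^{-\lambda|\mathbf m|}\iota$ is a tensor product over the blocks. By Lemma 6.3, its norm on such a $\mathbf k$ is at most $e^{-c_1}$. Moreover,
$$
I-P^{\rm har}_{>Kd}\le e^{\lambda Kd}e^{-\lambda|\mathbf m|}=e^{c_1/2}e^{-\lambda|\mathbf m|}.
$$
Thus the positive operator $\iota^*P^{\rm har}_{>Kd}\iota$, which preserves each $\mathbf k$, is at least $(1-e^{-c_1/2})P^{\rm her}_{>\Lambda^2d}$. Applying this to the translates of $\mathcal G$ yields
$$
\|P^{\rm her}_{>\Lambda^2d}\,\mathcal G(h+\cdot)\|_{\gamma_2}^2\le(1-e^{-c_1/2})^{-1}\delta^2\qquad\text{for every }h\in\mathcal U. \tag{6.2}
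$$

*Step 2: passing to $\rho$.* Put $\beta_j=\mu_{2^{\ell_j}d}/\mu_j$ and $c_2=2^{-\alpha}c_\mu/C_\mu$. Then
$$
c_2\min\{1,(j/d)^\alpha\}\le\beta_j\le1 .
$$
We can write $u\sim\rho$ as $h+y$, where $y\sim\gamma_2$ and $h$ is an independent Gaussian with variances $(1-\beta_j)\mu_j$. The addition formula
$$
H_n\bigl(\sqrt{1-\beta}\,a+\sqrt\beta\,b\bigr)=\sum_{i=0}^n\Bigl[\binom ni\beta^i(1-\beta)^{n-i}\Bigr]^{1/2}H_{n-i}(a)H_i(b)
$$
shows that
$$
\mathbb E_h\|P^{\rm her}_{>\Lambda^2d}\,\mathcal G(h+\cdot)\|_{\gamma_2}^2=\sum_\nu\|\mathcal G_\nu\|^2\,\mathbb P(Z_\nu>\Lambda^2d), \tag{6.3}
$$
where $Z_\nu=\sum_j(\ell_j+1)\operatorname{Bin}(\nu_j,\beta_j)$ has independent summands. Since
$$
\log(1+(j/d)^\alpha)\le\alpha(\ell_j+1)\min\{1,(j/d)^\alpha\}, \tag{6.4}
$$
we have $\mathbb EZ_\nu\ge c_2|\nu|_d/\alpha$.

Now take $\lambda=c_2/(4\Lambda^2d)<1$. Using $1-e^{-t}\ge\frac12\min\{1,t\}$, we obtain
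$$
\mathbb Ee^{-\lambda Z_\nu}\le\exp\Bigl(-\tfrac12\sum_j\nu_j\beta_j\min\{1,\lambda(\ell_j+1)\}\Bigr)\le\exp\bigl(-\tfrac12\min\{c_2,\lambda\mathbb EZ_\nu\}\bigr).
$$
For the last step, note that $\lambda(\ell_j+1)\ge1$ forces $j>d$, and hence $\beta_j\ge c_2$.

Let $K^*=\lceil4\alpha\Lambda^2/c_2\rceil$. If $|\nu|_{K^*d}>K^*d$, then also $|\nu|_d>K^*d$, so $\lambda\mathbb EZ_\nu\ge c_2$. Markov's inequality gives $\mathbb P(Z_\nu\le\Lambda^2d)\le e^{-c_2/4}$. Combining this with (6.2) and (6.3) proves the proposition, with $C_0^{-2}=(1-e^{-c_1/2})(1-e^{-c_2/4})$. ∎

### 6.3 Approximation in the Limiting RKHS

**Proposition 6.5.** *For every $d\ge1$ and $\mathcal G\in L^4(\rho;\mathcal V)$, there is $F\in\mathcal H$ such that*
$$
\|F\|_{\mathcal H}\le e^{Cd}\|\mathcal G\|_\rho,\qquad
\|\mathcal G-F\|_\rho\le\|\mathcal G-\Pi_d\mathcal G\|_\rho+2e^{-d}\|\mathcal G\|_{L^4}.
$$

*Proof.* By enlarging $C$, we may assume that $d$ is large. Let $g_t(u,u')=e^{-t\|u-u'\|^2/2}$, and denote its RKHS norm by $\|\cdot\|_{g_t}$.

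*Step 1: damped polynomials.* Let $t\in[d^\alpha,4d^\alpha]$. Define $\theta_j\in(0,1)$ by $\theta_j/(1-\theta_j^2)=t\mu_j$, and put
$$
a_j=\frac{\theta_j}{1+\theta_j},\qquad Q_\ell=\frac12\sum_{j\in I_\ell}a_j\xi_j^2,\qquad Q=\sum_\ell Q_\ell .
$$
Then $a_j\le\min\{1/2,t\mu_j\}\le C2^{-\alpha\ell_j}$. In particular, $\sum_ja_j\le Cd$ and $Q\le t\|u\|^2/2$. Mehler's formula gives
$$
g_t(u,u')=\prod_j(1-\theta_j^2)^{1/2}\;e^{-Q(u)-Q(u')}\sum_\nu\theta^\nu H_\nu(u)H_\nu(u').
$$
We have $\theta_j^{-1}\le1+(t\mu_j)^{-1}$, so $\theta^{-\nu}\le e^{C|\nu|_d}$. Also $(1-\theta_j^2)^{-1}\le1+t\mu_j$ and $\sum_j\log(1+t\mu_j)\le Cd$. Hence every polynomial $p$ with Hermite support in $\{|\nu|_d\le T\}$ satisfies
$$
\|pe^{-Q}\|_{g_t}\le e^{C(d+T)}\|p\|_\rho. \tag{6.5}
$$

*Step 2: removing the damping.* For an integer $T$, define
$$
q=\sum_{|\mathbf n|\le T}\ \prod_\ell\frac{(2Q_\ell)^{n_\ell}}{n_\ell!},\qquad\chi=qe^{-2Q}.
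$$
Given $u$, the number $\chi(u)\in[0,1]$ is the probability that $|\mathbf n|\le T$ for independent Poisson variables $n_\ell$ with means $2Q_\ell$. Therefore, for $\lambda>0$,
$$
1-\chi\le e^{-\lambda T}\exp\Bigl(\sum_ja_j'\xi_j^2\Bigr),\qquad a_j'=a_j\bigl(e^{\lambda(\ell_j+1)}-1\bigr).
$$
Since $\alpha>1$, a sufficiently small constant $\lambda$ ensures $a_j'\le\frac142^{-(1+\alpha)\ell_j/2}$ for all $j$. Then $\mathbb E(1-\chi)\le e^{-\lambda T+Cd}$. Choose $T\le C'd$ so that this is at most $e^{-4d}$.

By (6.4), the Hermite support of $q$ lies in $\{|\nu|_d\le2\alpha T\}$. Moreover, $0\le q\le4^Te^{Q/2}$ and $\mathbb Ee^Q=\prod_j(1-a_j)^{-1/2}\le e^{Cd}$. Set
$$
F_t:=\chi\,\Pi_d\mathcal G=(e^{-Q}\Pi_d\mathcal G)(e^{-Q}q).
$$
The product theorem for reproducing kernels [6] states that $\|fg\|_{k_1k_2}\le\|f\|_{k_1}\|g\|_{k_2}$. Since $g_t^2=g_{2t}$, it combines with (6.5) and Hölder's inequality to give
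$$
\|F_t\|_{g_{2t}}\le e^{Cd}\|\mathcal G\|_\rho,\qquad
\|\mathcal G-F_t\|_\rho\le\|\mathcal G-\Pi_d\mathcal G\|_\rho+e^{-d}\|\mathcal G\|_{L^4}. \tag{6.6}
$$

*Step 3: changing the activation.* The distribution $\sigma''$ is a nonzero finite signed measure supported in some interval $[-R,R]$. Repeated integration by parts expresses its Fourier transform as a finite sum
$$
\widehat{\sigma''}(\omega)=\sum_{m\ge1}(i\omega)^{1-m}\sum_xJ_{m,x}e^{-i\omega x},
$$
where $J_{m,x}$ is the jump of $\sigma^{(m)}$ at the knot $x$. The first nonzero inner sum has mean square tending to $\sum_xJ_{m,x}^2>0$ on long intervals. We can therefore choose $t\in[d^\alpha,4d^\alpha]$ so that $\omega=\sqrt{2t}$ satisfies $|\widehat{\sigma''}(\omega)|\ge d^{-C}$.

Since $g_{2t}(u,u')=\mathbb Ee^{i\omega\langle b,u-u'\rangle}$, there is a representation
$$
F_t(u)=\mathbb E\bigl[\Phi(b)e^{i\omega\langle b,u\rangle}\bigr],\qquad\|\Phi\|_{L^2}\le\|F_t\|_{g_{2t}} .
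$$
For $S\ge1$, let $\zeta$ be a smooth cutoff that equals one on $[-S-R,S+R]$ and vanishes outside $[-S-R-1,S+R+1]$. Choose it with $C^2$ norm bounded independently of $S$. Put $\psi(c)=e^{-i\omega c}\zeta(c)/\widehat{\sigma''}(\omega)$. The function
$$
y\longmapsto\int\sigma(y+c)\psi''(c)\,dc=\int\psi(x-y)\,\sigma''(dx)
$$
equals $e^{i\omega y}$ for $|y|\le S$ and is bounded by $d^C$ everywhere.

Define $F$ by (2.1) with $a(b,c)=\operatorname{Re}[\Phi(b)\psi''(c)]/\pi(c)$. The Cauchy–Schwarz inequality gives
$$
\|F\|_{\mathcal H}\le d^Ce^{S/2}\|\Phi\|_{L^2},\qquad
\|F-F_t\|_\rho\le d^C\|\Phi\|_{L^2}\,\mathbb P(|\langle b,u\rangle|>S)^{1/2}.
$$
For small $\lambda$, we have $\mathbb Ee^{\lambda\langle b,u\rangle}=\mathbb Ee^{\lambda^2\|u\|^2/2}\le C$, so the last probability is at most $Ce^{-cS}$. Taking $S$ to be a large constant multiple of $d$ yields $\|F-F_t\|_\rho\le e^{-d}\|\mathcal G\|_\rho$. Together with (6.6), this completes the proof. ∎

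**Lemma 6.6.** *Suppose that $\|\mathcal G\|_{L^4}\le C_1$ and $\|\mathcal G-\Pi_d\mathcal G\|_\rho\le C_1e^{-d/C_1}$ for all $d$. Then (2.2) holds, with $r>0$ and a bound on $\|\mathcal G^{\rm src}\|_\rho$ depending only on $C_1$ and the standing constants.*

*Proof.* Let $E_\lambda$ be the spectral projection of $L_\infty$ onto $[0,\lambda]$. Every $F\in\mathcal H$ satisfies $\|E_\lambda F\|_\rho\le\sqrt\lambda\|F\|_{\mathcal H}$. Proposition 6.5 thus gives $\|E_\lambda\mathcal G\|_\rho\lesssim e^{-cd}+\sqrt\lambda e^{Cd}$, with constants depending on $C_1$. Taking $d=\lceil\log(1/\lambda)/(4C)\rceil$ yields $\|E_\lambda\mathcal G\|_\rho\lesssim\lambda^{c'}$ for $0<\lambda<1$. Summation over dyadic spectral intervals proves the claim for every $r<c'$. ∎

A Matérn kernel is a mixture $\int g_{2t}\,m(dt)$ with $m([t,4t])\ge ct^{-C}$ for large $t$. Average the functions $F_t$ in (6.6) with respect to $m$, normalized on $I=[d^\alpha,4d^\alpha]$. The average obeys the same error bound and has Matérn norm at most $m(I)^{-1/2}e^{Cd}\|\mathcal G\|_\rho$. This proves the assertion in Remark 2.

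### 6.4 Proof of Theorem 3.1

*Statement (1).* Let $N=\mathsf N^*(\epsilon)<\infty$, and choose
$$
d=\max\{4,\lceil\log(4N^3/\epsilon^2)\rceil\},\qquad K=K(1).
$$
Take an algorithm of cost $N$ under the prior $\gamma$ of Subsection 6.1. Fix $\mathcal G\in\mathcal F$ and suppose that $\delta:=\|P^{\rm har}_{>Kd}\mathcal G\|_\gamma>0$. Put $g=\delta^{-1}P^{\rm har}_{>Kd}\mathcal G$. Lemmas 6.1 and 6.2 give
$$
\mathbb E\langle U_Og,\Phi\rangle_\gamma^2\le e^{-d}\|\Phi\|_\gamma^2\qquad\text{for every }\Phi. \tag{6.7}
$$

Use the random target $\mathcal G^\dagger=\epsilon^{-1}U_Og$. Answer zero whenever that is admissible, and answer exactly otherwise. For a fixed random seed, let $\Phi_1,\dots,\Phi_N$ and $\widehat{\mathcal G}$ be the queries and the output when all answers are zero. They do not depend on $O$. By (6.7) and Markov's inequality, with probability at least $1-(N^3+1)\epsilon^{-2}e^{-d}\ge1/2$,
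$$
\max_i|\langle\Phi_i,\mathcal G^\dagger\rangle_\gamma|\le1/N,\qquad
|\langle\widehat{\mathcal G},U_Og\rangle_\gamma|\le\epsilon\|\widehat{\mathcal G}\|_\gamma .
$$
On this event the actual output is $\widehat{\mathcal G}$, and
$$
\|\widehat{\mathcal G}-\mathcal G^\dagger\|_\gamma\ge\epsilon^{-1}\sqrt{1-\epsilon^2}\ge\epsilon^{-1}-\epsilon .
$$
On the other hand, $U_O\mathcal G\in\mathcal F$ and
$$
\|U_O\mathcal G-\mathcal G^\dagger\|_\gamma\le(\epsilon^{-2}-2\delta/\epsilon+1)^{1/2}\le\epsilon^{-1}-\delta+\epsilon/2 .
$$
The event above intersects the event that (2.3) holds. Hence $\delta\le5\epsilon/2$.

This bound applies to every member of $\mathcal F$, and so to every translate of $\mathcal G$. Proposition 6.4 gives $\mathsf H(5C_0\epsilon/2)\le K^*d$, as required.

*Statement (2).* Apply Proposition 6.5 with $d=\max\{\mathsf H(\epsilon),\lceil\log(2/\epsilon)\rceil\}$.

*Statement (3).* Let $P_n$ project, coordinatewise, onto the first $n$ eigenfunctions of $L_\infty$. The next eigenvalue is at most $C/n$. We can thus choose $n\le C(1+\mathsf W(\epsilon))^2/\epsilon^2$ so that $\|\mathcal G-P_n\mathcal G\|_\rho\le3\epsilon/2$ on $\mathcal F$. Then
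$$
\|\mathcal G^\dagger-P_n\mathcal G^\dagger\|_\rho\le\inf_{\mathcal G\in\mathcal F}\|\mathcal G^\dagger-\mathcal G\|_\rho+3\epsilon/2 .
$$
Query the $nd_2$ coefficients of $P_n\mathcal G^\dagger$, each with error at most $\epsilon/(2\sqrt{nd_2})$. This gives accuracy $2\epsilon$ at the stated cost. ∎

### 6.5 Proof of Theorem 3.2

*Each of (a) and (b) implies (c).* By Lemma 2.1, it suffices to prove the version for rigid classes. Let $p$ be the cost exponent. Fix $d\ge4$, and set
$$
\epsilon=e^{-9d},\qquad A=27p+1,\qquad K=K(A),\qquad\lambda=\frac{e^{-A}}{K(1+K)} .
$$

We first remove the low harmonics by a signed average of rotations. Define
$$
X(\mathbf m)=\sum_\ell\frac{(\ell+1)\,m_\ell(m_\ell+D_\ell-2)}{dD_\ell}.
$$
Then $X(\mathbf m)\ge|\mathbf m|/(2d)$, and $X(\mathbf m)\le K(1+K)$ when $|\mathbf m|\le Kd$. Let $S$ act on $E_{\mathbf m}$ as multiplication by $e^{-\lambda X(\mathbf m)}$. It is the average of $U_O$ over a product of heat kernel measures on the groups $SO(D_\ell)$.

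For $\mathcal G\in\mathcal F$, the function
$$
g_0=2^{-d}(I-S)^d\mathcal G
$$
is therefore an integral of rotations of $\mathcal G$ against a signed measure of total variation at most one. Since $\mathcal F$ is balanced, $g_0$ lies in the $L^2(\gamma)$-closure of $\operatorname{conv}\mathcal F$.

The multiplier defining $g_0$ is at most $e^{-Ad}$ for $|\mathbf m|\le Kd$. For every other $\mathbf m$, it is at most one and $\dim\pi_{\mathbf m}>e^{Ad}$. By Lemma 6.1, every $g\in\operatorname{conv}\mathcal F$ sufficiently close to $g_0$ satisfies
$$
\mathbb E\langle U_Og,\Phi\rangle_\gamma^2\le2e^{-Ad}\qquad\text{whenever }\|\Phi\|_\gamma\le1. \tag{6.8}
$$

Consider labels $v\in\{-1,1\}$ with conditional mean $U_Og$, and a null problem with conditional mean zero. The two expectations of a query $\phi$ differ by $\langle U_Og,\Phi\rangle_\gamma$, where $\Phi=\frac12(\phi(\cdot,1)-\phi(\cdot,-1))$. Return the null expectation whenever it is admissible.

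The cost is $N\le e^{9pd}$. By (6.8), the two runs with the same seed coincide except with probability $2N^3e^{-Ad}\le1/4$. Each run fails with probability at most $1/3$. Hence, for some $O$ and some seed, both runs succeed with the same output $\widehat g$. Since $0\in\mathcal F$, we have $\|\widehat g\|_\gamma\le\epsilon$.

Under (a), it follows that $\|g\|_\gamma\le2\epsilon$. Under (b), write $s=\|g\|_\gamma\le1$. Some $f\in\mathcal F$ satisfies $\langle f,g\rangle_\gamma\ge s^2$, because $g\in\operatorname{conv}\mathcal F$. Then $s^2f\in\mathcal F$ and
$$
\|g-s^2f\|_\gamma\le\sqrt{s^2-s^4}\le s-s^3/2 .
$$
Now (2.3) gives $s-\epsilon\le s-s^3/2+\epsilon$, that is, $s^3\le4\epsilon$. In both cases, letting $g\to g_0$ yields $\|g_0\|_\gamma\le2e^{-3d}$.

For $|\mathbf m|>2d/\lambda$, the multiplier defining $g_0$ is at least $4^{-d}$. Consequently,
$$
\|P^{\rm har}_{>2d/\lambda}\mathcal G\|_\gamma\le2\cdot4^de^{-3d}\le e^{-d}\qquad\text{for all }\mathcal G\in\mathcal F .
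$$
Proposition 6.4, with $2/\lambda$ in place of $K$, gives $\|\mathcal G-\Pi_{K^*d}\mathcal G\|_\rho\le C_0e^{-d}$. As $K^*$ is independent of $d$, this proves (c).

*Statement (c) implies (d).* This is Lemma 6.6.

*Statement (d) implies (a) and (b).* Let $\phi_i$ be the orthonormal eigenfunctions of $L_\infty$. Finiteness of the trace gives $\|\mathcal G-P_n\mathcal G\|_\rho\lesssim n^{-r}$ uniformly on $\operatorname{conv}\mathcal F$. For $i\le n$, ask the bounded query
$$
T^{-1}v\,\phi_i(u)\mathbf 1_{\{|\phi_i(u)|\le T\}} .
$$
Because $\mathbb E|\phi_i|\mathbf 1_{\{|\phi_i|>T\}}\le1/T$, an answer with error $T^{-2}$ determines $\langle\mathcal G^\dagger,\phi_i\rangle_\rho$ to within $2/T$. We recover $P_n\mathcal G^\dagger$ with error $2\sqrt n/T$. Taking $n$ and $T$ polynomial in $1/\epsilon$ gives (2.3) for $\operatorname{conv}\mathcal F$ and every target. This proves both (a) and (b). ∎

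## Appendix A. Proof of Theorem 4.1

Write $\mathcal G_{\Theta_t}=A_t\phi_t$, where $A_t$ has the output weights as columns and $\phi_t(u)=M^{-1/2}\sigma(W_t\tilde x)$ with $\tilde x=(x,1)$. Matrix norms are Hilbert–Schmidt norms. We have $\|\phi_t(u)\|\le1$. With the residual $r_t=A_t\phi_t(u_t)-v_t$,
$$
A_{t+1}=A_t-\eta\,r_t\otimes\phi_t(u_t),\qquad
\|W_{t+1}-W_t\|\le\eta M^{-1/2}\|A_t\|\,\|r_t\|\,\|\tilde x_t\| .
$$

*Stability.* Since $\eta\le1/2$,
$$
\|A_{t+1}\|^2\le\|A_t\|^2-2\eta\langle r_t,r_t+v_t\rangle+\eta^2\|r_t\|^2
\le\|A_t\|^2-\tfrac\eta2\|r_t\|^2+\eta\|v_t\|^2 .
$$
Conditionally on the initialization, it follows that
$$
\max_{t\le n}\mathbb E\|A_t\|^2\le\sqrt n\,B^2,\qquad\sum_{t\le n}\mathbb E\|r_t\|^2\le2nB^2 .
$$
The variables $A_t$ and $\tilde x_t$ are independent. The Cauchy–Schwarz inequality therefore gives $\mathbb E\|W_t-W_1\|\le CB^2n^{3/4}M^{-1/2}$. Moreover,
$$
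\|\phi_t(u)-\phi_1(u)\|\le\min\{2,\ M^{-1/2}\|W_t-W_1\|\,\|\tilde x\|\}.
$$
Hence, still conditionally on the initialization,
$$
\mathbb E\|\phi_t-\phi_1\|_\rho^2\le CB^2n^{3/4}/M\le CB^2/n. \tag{A.1}
$$

*A comparison network.* Represent $F$ by the minimizer $a$ in (2.1). Extend each initial weight $b_i$ independently to an infinite Gaussian sequence $\bar b_i$. Let $A^\circ$ have columns $M^{-1/2}a(\bar b_i,c_i)$, so that $\mathbb E\|A^\circ\|^2=\|F\|_{\mathcal H}^2$.

The vector $A^\circ\phi_1(u)$ is an average of $M$ independent terms and has variance at most $\|F\|_{\mathcal H}^2/M$. Since $\sigma$ is $1$-Lipschitz, its mean differs from $F(u)$ by at most $\|F\|_{\mathcal H}(\sum_{j>d_1}\langle u,e_j\rangle^2)^{1/2}$. Put $F_t^\circ=A^\circ\phi_t$. With (A.1), we obtain
$$
\bigl(\mathbb E\|F_t^\circ-F\|_\rho^2\bigr)^{1/2}\le C\|F\|_{\mathcal H}\bigl(d_1^{-(\alpha-1)/2}+Bn^{-1/2}\bigr). \tag{A.2}
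$$

*Telescoping.* Given the past, the expectation of $\langle r_t,(A_t-A^\circ)\phi_t(u_t)\rangle$ equals
$$
\langle\mathcal G_{\Theta_t}-\mathcal G^\dagger,\ \mathcal G_{\Theta_t}-F_t^\circ\rangle_\rho
\ge\tfrac12\|\mathcal G_{\Theta_t}-\mathcal G^\dagger\|_\rho^2-\tfrac12\|F_t^\circ-\mathcal G^\dagger\|_\rho^2 .
$$
Expanding $\|A_{t+1}-A^\circ\|^2$ and summing over $t$ yields
$$
\operatorname{Err}_n^2\le\max_{t\le n}\mathbb E\|F_t^\circ-\mathcal G^\dagger\|_\rho^2+\frac{\|F\|_{\mathcal H}^2+2B^2}{\sqrt n}.
$$
Take square roots and apply (A.2). ∎

## Appendix B. Proofs for Section 5

*Proof of Proposition 5.1.* Constants may depend on $A$ and $\varrho$. Fix $d$, and put
$$
\vartheta_j=\min\{(j/d)^\alpha,(j/d)^{(\alpha-1)/2}\},\qquad
h_k(\nu)=\sum_{|\kappa|=k}\binom\nu\kappa\vartheta^\kappa,
$$
where $|\kappa|=\sum_j\kappa_j$. Let $Z=\sum_j\sqrt{\mu_j\vartheta_j}\,\zeta_je_j$, with independent standard complex Gaussians $\zeta_j$. The Hermite derivative identity and the orthogonality of complex monomials give
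$$
\sum_\nu h_k(\nu)\|\mathcal G_\nu\|^2
=\sum_{|\kappa|=k}\frac{\vartheta^\kappa}{\kappa!}\,\mathbb E\|\partial_\xi^\kappa\mathcal G\|^2
=\mathbb E\Bigl\|\frac{D^k\mathcal G(u)[Z,\dots,Z]}{k!}\Bigr\|^2 .
$$
By Cauchy's estimate, the last expression is at most $C^{k+1}\mathbb E\|Z\|^{2k}$. For $k\le d$, integration by parts gives
$$
\mathbb E\|Z\|^{2k}\le\Bigl(\sum_j\mu_j\vartheta_j+k\max_j\mu_j\vartheta_j\Bigr)^k\le C^k .
$$
Hence, for a constant $C_2$,
$$
\sum_\nu\|\mathcal G_\nu\|^2\max_{k\le d}h_k(\nu)\le e^{C_2d}. \tag{B.1}
$$

Note that $h_k(\nu)$ is the $k$-th elementary symmetric polynomial of the list containing $\nu_j$ copies of $\vartheta_j$. Set $w=\sum_j\nu_j\min\{1,\vartheta_j\}$ and $K_1=1+e^{C_2+2}$. If $w\ge K_1d$, then
$$
h_d(\nu)\ge(w-d)^d/d!\ge e^{(C_2+2)d}.
$$
Otherwise, fewer than $K_1d$ entries have $j>d$, and
$$
|\nu|_d\le K_1d+\frac{2\alpha}{\alpha-1}\sum_{j>d}\nu_j\log\vartheta_j .
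$$
The largest $d$ of these entries, or all of them if there are fewer, account for at least a fraction $1/K_1$ of the last sum.

Thus, for a sufficiently large integer $K$, the inequality $|\nu|_d>Kd$ implies $\max_{k\le d}h_k(\nu)\ge e^{(C_2+2)d}$ in both cases. By (B.1), $\|\mathcal G-\Pi_{Kd}\mathcal G\|_\rho\le e^{-d}$. Since $\mathcal G\in L^4$, Lemma 6.6 applies. ∎

For the remaining proofs, note that if $\mathcal G$ depends only on $\xi_1$, then $\Pi_d\mathcal G$ has degree at most $2d^{1+\alpha}$.

*Proof of Corollary 5.2.* The convex hull is balanced and encoder-closed, and it contains $\varphi(\sqrt{\mu_1}\xi_1)$. If it had polynomial cost, Theorem 3.2(c) would bound the $n$-th Hermite coefficient of this function by $C\exp(-cn^{1/(1+\alpha)})$. All its Gaussian Sobolev norms would be finite. Then $\varphi$ would be $C^\infty$, a contradiction. ∎

*Proof of Corollary 5.3.* Normalize $k(u,u)\le1$. The unit ball of its RKHS is a convex, balanced and rigid class. Under every prior, it satisfies the source condition for $k$ with exponent $1/2$, and the integral operator has trace at most one. The last step of Subsection 6.5 therefore gives polynomial cost with a universal exponent.

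By the rigid version of Theorem 3.2, $\operatorname{ran}L_k^{1/2}\subset\operatorname{ran}L_\infty^{r_0/2}$ for some $r_0>0$ independent of $k$. Douglas's range inclusion theorem gives $L_k\le CL_\infty^{r_0}$. The Löwner–Heinz inequality then gives $L_k^{2r}\le C^{2r}L_\infty^{2r_0r}$ for $0<r\le1/2$. A second application of Douglas's theorem proves the claim. ∎

*Proof of Corollary 5.4.* Every member of the class satisfies
$$
\sum_\nu\mathcal G_\nu^2\sum_j\nu_j/\mu_j=\mathbb E\|\nabla\mathcal G\|^2\le1 .
$$
Since $|\nu|_d\le C_\mu d^{-\alpha}\sum_j\nu_j/\mu_j$, we obtain $\|\mathcal G-\Pi_d\mathcal G\|_\rho^2\le C_\mu d^{-1-\alpha}$.

Conversely, the class contains $2\epsilon\sin(\langle u,e_1\rangle/(2\epsilon))$. Its squared Hermite coefficients are $4\epsilon^2$ times the odd Poisson probabilities with mean $\mu_1/(4\epsilon^2)$. For small $\epsilon$, approximating it within $\epsilon$ requires degree at least $c\epsilon^{-2}$. Hence $\mathsf H(\epsilon)\asymp\epsilon^{-2/(1+\alpha)}$, and Theorem 3.1 completes the proof. ∎
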